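# Sharp convergence thresholds of the Picard Gauss–Seidel method for symmetric positive definite absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Picard Gauss–Seidel method for $Ax-|x|=b$ replaces each linear solve of the Picard iteration by $l$ Gauss–Seidel sweeps. If $A$ is symmetric positive definite with $\lambda_{\min}(A)>1$, both ingredients converge. We show that their combination need not, and we determine how large $\lambda_{\min}(A)$ must be in the worst case. For matrices of order $n$, the condition $\lambda_{\min}(A)>\min\{n,l\}$ is sufficient and is optimal up to an absolute factor. For fixed $l$, the exact threshold tends to $l$ as $n\to\infty$, so additional sweeps can destroy convergence. For fixed $n$, the threshold that guarantees convergence for every constant number of sweeps lies between $\gamma n-1$ and $\gamma n+9$, where $\gamma=\max_{\theta>0}(1-\cos\theta)/(\pi\theta)=0.2306\ldots$.

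**Keywords:** Absolute value equation, Picard iteration, Gauss–Seidel method, two-stage iteration, convergence threshold.

**2020 MSC:** 65H10, 65F10.

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value is taken componentwise; see [5] for a survey. Mangasarian and Meyer [9] proved that (1.1) has a unique solution $x^*$ when $\eta=\|A^{-1}\|_2<1$. The Picard iteration $x^{k+1}=A^{-1}(|x^k|+b)$ of Rohn et al. [15] then converges to $x^*$, at the price of one linear solve per step. Following Bai and Yang [2], Salkuyeh [17] replaced this solve by HSS steps and proved convergence when their number is large enough. Miao et al. [11] treated a single-step HSS variant. Lv and Ma [8] considered general splittings, among them the Picard Gauss–Seidel (Picard-GS) method. Their Theorem 3.3 gives convergence for any numbers of inner steps, provided that the inner iteration matrix $R$ satisfies

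$$\|R\|_2<\frac{1-\eta}{1+\eta}. \tag{1.2}$$

For a symmetric positive definite (SPD) matrix, the Gauss–Seidel iteration always converges, but (1.2) fails when it converges slowly. This raises a question. *For SPD matrices, can the hypothesis on $R$ be dropped, and if so, how small must $\|A^{-1}\|_2$ be?*

For linear two-stage methods, convergence for any number of inner steps is known under sign conditions on the splittings (Lanzkron et al. [6], Frommer and Szyld [4]). It is also known for positive definite systems whose outer splitting $M-N$ has $N$ positive semidefinite (Migallón and Penadés [12]). These results do not answer the question, since we impose no sign pattern on $A$, and $|x|$ acts as $N=-I$ on the negative orthant. Other coordinate methods, such as that of Wang and Xia [19], converge for all SPD matrices with $\eta<1$, but they do not freeze $|x|$ during several sweeps.

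Let $\Lambda(n,l)$ be the least number $\Lambda\ge1$ with the following property: the Picard-GS method with $l$ sweeps per outer step converges for every SPD matrix of order $n$ with $\lambda_{\min}(A)>\Lambda$, every $b$ and every $x^0$. Put

$$\gamma=\max_{\theta>0}\frac{1-\cos\theta}{\pi\theta}=0.23065\ldots,$$

which is attained at $\theta_*=2.3311\ldots$. We prove that, with an absolute constant $c_0>0$,

$$c_0\min\{n,l\}\le\Lambda(n,l)\le\min\{n,l\},\qquad \lim_{n\to\infty}\Lambda(n,l)=l,\qquad \gamma n-1\le\sup_l\Lambda(n,l)\le\gamma n+9 .$$

Thus (1.2) can be traded for a bound on $\|A^{-1}\|_2$, but not for a bound independent of both $n$ and $l$. The estimate $\min\{n,l\}$ also covers variable numbers of sweeps $l_k\le l$. To our knowledge, neither these convergence conditions nor the matching counterexamples have appeared before.

Section 2 recalls the method and an energy function. Section 3 contains the convergence theorems, and Section 4 proves their sharpness. Examples are given in Section 5, and Section 6 concludes the paper.

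## 2. The Picard-GS method and the energy function

Throughout, $A$ is SPD, $\lambda=\lambda_{\min}(A)>1$ and $\eta=1/\lambda$.

### 2.1. The Picard-GS method

Write $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U=L^T$. Let $M=D-L$ and $R=M^{-1}U=I-M^{-1}A$.

**Algorithm 2.1** (Picard-GS method [8, Eq. (3.1) and Remark 3.4]). Choose $x^0\in\mathbb R^n$ and positive integers $l_0,l_1,\dots$. For $k=0,1,\dots$, set $x^{(k,0)}=x^k$, solve

$$Mx^{(k,j+1)}=Ux^{(k,j)}+|x^k|+b,\qquad j=0,\dots,l_k-1,$$

and set $x^{k+1}=x^{(k,l_k)}$.

On $\mathbb C^n$ we use $\langle x,y\rangle_A=y^HAx$, its norm $\|\cdot\|_A$, and the analogous norm $\|\cdot\|_D$. Since $a_{ii}\ge\lambda$,

$$\|x\|_2^2\le\eta\|x\|_A^2,\qquad \|x\|_2^2\le\eta\|x\|_D^2. \tag{2.1}$$

It is classical that $R=P_n\cdots P_1$, where $P_i$ is the $A$-orthogonal projection that changes only the $i$th coordinate of $f$ so as to make $(Af)_i$ zero. The theorem of Pythagoras gives

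$$\|f\|_A^2-\|Rf\|_A^2=\|(I-R)f\|_D^2. \tag{2.2}$$

As $I-R$ is nonsingular, $\|R\|_A<1$.

### 2.2. The energy function

Define

$$w(x)=A^{-1}(|x|+b),\qquad g(x)=x-w(x),\qquad F(x)=x^TAx-x^T|x|-2b^Tx,$$

and $E(x)=F(x)-F(x^*)$. The function $F$ was used by Noor et al. [13].

**Lemma 2.2.** *For all $x,d\in\mathbb R^n$ we have $\|w(x+d)-w(x)\|_A\le\eta\|d\|_A$ and*

$$\big|F(x+d)-F(x)-2\langle g(x),d\rangle_A-\|d\|_A^2\big|\le\|d\|_2^2. \tag{2.3}$$

*Moreover,*

$$(1-\eta)\|x-x^*\|_A^2\le E(x),\qquad (1-\eta)E(x)\le\|g(x)\|_A^2\le(1+\eta)E(x). \tag{2.4}$$

*Proof.* The first claim follows from $\|A^{-1}h\|_A^2\le\eta\|h\|_2^2$ and (2.1). Inequality (2.3) holds because the derivative $2|t|$ of $t|t|$ is 2-Lipschitz. By (2.1) and (2.3), $F(x+d)-F(x)$ lies between the two numbers $2\langle g(x),d\rangle_A+(1\mp\eta)\|d\|_A^2$. Taking $x=x^*$ gives the first inequality in (2.4), and minimizing over $d$ gives the other two. □

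In Algorithm 2.1 we have $x^{(k,j)}-w(x^k)=R^jg(x^k)$. Put

$$d_k=x^{k+1}-x^k=(R^{l_k}-I)g(x^k),$$

$$\Delta_k=\|g(x^k)\|_A^2-\|R^{l_k}g(x^k)\|_A^2=\sum_{j=0}^{l_k-1}\|x^{(k,j+1)}-x^{(k,j)}\|_D^2,$$

where the last equality is (2.2). Then (2.3) yields

$$E(x^{k+1})\le E(x^k)-\Delta_k+\|d_k\|_2^2. \tag{2.5}$$

## 3. Convergence of the Picard-GS method

### 3.1. Variable numbers of sweeps

Let $m\le n$ be the largest number of nonzero entries in a row of $A$. The next inequality is of the type introduced by Sakai [16] for products of projections. Its constant is linear in $m$ and independent of $l$.

**Lemma 3.1.** *For all $f\in\mathbb R^n$ and $l\ge1$,*

$$\|f-R^lf\|_A^2\le m\big(\|f\|_A^2-\|R^lf\|_A^2\big).$$

*Proof.* Let $f_j=R^jf$, $u_j=f_{j+1}-f_j$ and $S=U-L=-S^T$. The entries of $D^{-1/2}AD^{-1/2}$ have modulus at most one. Bounding row and column sums gives

$$\|u\|_A^2\le m\|u\|_D^2,\qquad |v^TSu|\le(m-1)\|u\|_D\|v\|_D .$$

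From $Af_j=-Mu_j$ and $2M=A+D+S$ we obtain $A(f_j+f_{j+1})=-(D+S)u_j$. Hence, for $p<q$,

$$\begin{aligned}
\|f_{q+1}-f_p\|_A^2-\|f_q-f_{p+1}\|_A^2&=(u_p+u_q)^T(D+S)(u_p-u_q)\\
&=\|u_p\|_D^2-\|u_q\|_D^2+2u_q^TSu_p\\
&\le m\big(\|u_p\|_D^2+\|u_q\|_D^2\big).
\end{aligned}$$

Sum over the pairs $0\le p<q$ with $p+q=l-1$. If $l$ is even, the left side telescopes to $\|f_l-f_0\|_A^2$. If $l$ is odd, it telescopes to $\|f_l-f_0\|_A^2-\|u_{(l-1)/2}\|_A^2$. In both cases $\|f_l-f_0\|_A^2\le m\sum_{j<l}\|u_j\|_D^2$, and (2.2) finishes the proof. □

**Theorem 3.2.** *Let $A$ be SPD and let $s=\min\{m,\sup_kl_k\}$. If $\lambda_{\min}(A)>s$, then Algorithm 2.1 converges to $x^*$ for all $b$ and $x^0$, and*

$$E(x^{k+1})\le\Big(1-(1-\eta s)(1-\eta)(1-\|R\|_A^2)\Big)E(x^k).$$

*Proof.* Lemma 3.1 and (2.1) give $\|d_k\|_2^2\le\eta m\Delta_k$. The Cauchy–Schwarz inequality and (2.1) give

$$\|d_k\|_2^2\le l_k\sum_j\|x^{(k,j+1)}-x^{(k,j)}\|_2^2\le\eta l_k\Delta_k .$$

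By (2.5), $E(x^{k+1})\le E(x^k)-(1-\eta s)\Delta_k$. Finally, $\Delta_k\ge(1-\|R\|_A^2)\|g(x^k)\|_A^2$, and we apply (2.4). □

### 3.2. A constant number of sweeps

To reach the constant $\gamma$, we estimate many outer steps together by Parseval's identity, as is customary in stability theory [10]. This requires a resolvent estimate for $R$ with the right dependence on $n$. Products of orthogonal projections are known to satisfy resolvent estimates of Ritt type [1, 3]. The proof below adapts the circulant argument used for Bargmann invariants in [7, 14].

**Lemma 3.3.** *Let $n\ge2$, $|\xi|\le\pi$, $f\in\mathbb C^n$ and $r=e^{\mathrm i\xi}f-Rf$. Then*

$$\frac{|\xi|(2\pi-|\xi|)}{n+2}\|Rf\|_A^2\le\|(I-R)f\|_D^2+\|r\|_A^2+\frac{2(\pi-|\xi|)}{n+1}\|r\|_A\|Rf\|_A .$$

*Proof.* By complex conjugation we may assume $\xi\ge0$. Let $N=n+1$, $f_0=f$, $f_p=P_pf_{p-1}$ for $1\le p\le n$, and $f_N=e^{\mathrm i\xi}f$. The discrete Fourier transform provides vectors $a_s$ such that

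$$f_p=\sum_{s=0}^{n}a_se^{\mathrm ip\omega_s}\quad(0\le p\le N),\qquad \omega_s=\frac{\xi+2\pi s}{N}.$$

Consequently,

$$V:=\sum_{p=0}^n\|f_p\|_A^2=N\sum_s\|a_s\|_A^2,\qquad C:=\sum_{p=0}^n\langle f_{p+1},f_p\rangle_A=N\sum_se^{\mathrm i\omega_s}\|a_s\|_A^2 .$$

Let $\phi=(\pi-\xi)/N$. Each $\omega_s+\phi$ is an odd multiple of $\pi/N$, so

$$\cos\phi\,\operatorname{Re}C-\sin\phi\,\operatorname{Im}C\le V\cos(\pi/N). \tag{3.1}$$

Since the $P_p$ are orthogonal projections and $\|f_N\|_A=\|f_0\|_A$, we have $\operatorname{Im}C=\operatorname{Im}\langle r,Rf\rangle_A$ and

$$2(V-\operatorname{Re}C)=\sum_{p=0}^n\|f_{p+1}-f_p\|_A^2=\|(I-R)f\|_D^2+\|r\|_A^2 .$$

Also $V\ge N\|Rf\|_A^2$. Substituting into (3.1) gives

$$2N\Big(\cos\phi-\cos\frac\pi N\Big)\|Rf\|_A^2\le\|(I-R)f\|_D^2+\|r\|_A^2+2\phi\|r\|_A\|Rf\|_A .$$

By $\sin t\ge t-t^3/6$ and $N\ge3$, the coefficient on the left is

$$4N\sin\frac{\xi}{2N}\sin\frac{2\pi-\xi}{2N}\ge\frac{\xi(2\pi-\xi)}{N}\Big(1-\frac{\pi^2}{6N^2}\Big)\ge\frac{\xi(2\pi-\xi)}{N+1}.\qquad\square$$

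**Theorem 3.4.** *Let $A\in\mathbb R^{n\times n}$ be SPD with $\lambda_{\min}(A)\ge\gamma n+9$. Then, for every fixed $l\ge1$, Algorithm 2.1 with $l_k\equiv l$ converges R-linearly to $x^*$ for all $b$ and $x^0$.*

*Proof.* By Theorem 3.2 we may assume $l\ge\lambda$ and $n\ge\lambda$.

*Step 1. A truncated process.* Fix $K\ge0$ and write $[j]=\lfloor j/l\rfloor$. Let $w_k=x^0$ for $k<0$, and $w_k=w(x^{\min\{k,K\}})$ for $k\ge0$. Define $y_j=x^0$ for $j\le0$ and

$$y_{j+1}-w_{[j]}=R(y_j-w_{[j]}),\qquad j\in\mathbb Z .$$

Then $y_{kl}=x^k$ for $0\le k\le K+1$. Put

$$g_j=y_j-w_{[j]},\qquad u_j=y_{j+1}-y_j,\qquad \delta_k=y_{(k+1)l}-y_{kl},\qquad v_k=w_{k+1}-w_k .$$

These four sequences vanish for large negative indices and decay geometrically for large positive indices. Hence the quantities

$$Z^2=\sum_k\|\delta_k\|_A^2,\qquad W^2=\sum_k\|v_k\|_A^2,\qquad \Delta=\sum_j\|u_j\|_D^2$$

are finite.

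We have $v_{-1}=-g(x^0)$, $\|v_k\|_A\le\eta\|\delta_k\|_A$ for $0\le k<K$, and $v_k=0$ otherwise. By (2.4),

$$W\le\eta Z+\sqrt{2E(x^0)} . \tag{3.2}$$

By (2.2), (2.4), (2.5) and (2.1),

$$\Delta=\sum_{k=0}^{K-1}\Delta_k+\|g(x^K)\|_A^2\le(1+\eta)\Big(\sum_{k=0}^{K-1}\Delta_k+E(x^K)\Big)\le(1+\eta)\big(E(x^0)+\eta Z^2\big). \tag{3.3}$$

*Step 2. The frequency estimate.* Let $f_j=g_{j+l}-g_j$ and $Y^2=l^{-1}\sum_j\|Rf_j\|_A^2$. From $(I-R)g_j=-u_j$ and $g_{j+1}-Rg_j=w_{[j]}-w_{[j+1]}$ we get

$$(I-R)f_j=u_j-u_{j+l},\qquad f_{j+1}-Rf_j=v_{[j]}-v_{[j+1]} .$$

Let $\hat f(\xi)=\sum_jf_je^{-\mathrm ij\xi}$, and let $\hat u$ and $\hat v$ be the transforms of $j\mapsto u_j$ and $j\mapsto v_{[j]}$. Then

$$(I-R)\hat f=(1-e^{\mathrm il\xi})\hat u,\qquad (e^{\mathrm i\xi}I-R)\hat f=(1-e^{\mathrm i\xi})\hat v .$$

For $0<|\xi|\le\pi$ and every positive integer $p$,

$$\frac{|1-e^{\mathrm ip\xi}|^2}{|\xi|(2\pi-|\xi|)}=\frac{1-\cos p\xi}{\pi}\Big(\frac1{|\xi|}+\frac1{2\pi-|\xi|}\Big)\le\gamma p+\frac2{\pi^2}\le\gamma(p+1).$$

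Apply Lemma 3.3 to $\hat f$. Use this bound with $p=l$ and $p=1$, and use $|1-e^{\mathrm i\xi}|\le|\xi|$ in the last term. Since $2\gamma<1/2$, we find

$$\|R\hat f\|_A^2\le\gamma(n+2)(l+1)\|\hat u\|_D^2+\frac{n+2}{2}\|\hat v\|_A^2+2\|\hat v\|_A\|R\hat f\|_A .$$

Integrate over $\xi$ and divide by $2\pi l$. Parseval's identity, the Cauchy–Schwarz inequality and $1/l\le\eta$ give

$$(Y-W)^2\le\gamma(n+2)(1+\eta)\Delta+\Big(\frac n2+2\Big)W^2. \tag{3.4}$$

*Step 3. Return to the outer steps.* For $0\le p<l$ we have $f_{kl+p}=R^pf_{kl}$. Moreover, $R^lf_{kl}=\delta_{k+1}-v_k$. Since $\|R\|_A\le1$, it follows that $\|Rf_j\|_A\ge\|\delta_{k+1}-v_k\|_A$ whenever $[j]=k$. Therefore $Y\ge Z-W$.

Combining this with (3.2)–(3.4) and the triangle inequality, we obtain

$$(1-2\eta)Z\le\beta Z+C_1\sqrt{E(x^0)},\qquad \beta^2=\gamma(n+2)\eta(1+\eta)^2+\Big(\frac n2+2\Big)\eta^2,$$

where $C_1$ depends only on $n$ and $\eta$. The hypothesis implies $\gamma(n+2)\eta\le1$, $n\eta\le1/\gamma$ and $\eta\le1/9$. Hence

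$$\lambda(\beta^2+4\eta-4\eta^2)\le\gamma n+2\gamma+(2+\eta)+\frac1{2\gamma}+4<\gamma n+9\le\lambda,$$

that is, $\beta<1-2\eta$. Thus $\sum_{k=0}^K\|d_k\|_A^2\le Z^2\le C_2E(x^0)$, with $C_2$ independent of $K$ and $x^0$.

Finally, $\|d_k\|_A\ge(1-\|R\|_A)\|g(x^k)\|_A$. So (2.4) yields $\sum_{k\ge0}E(x^k)\le C_3E(x^0)$, with $C_3>1$ independent of $x^0$. Restarting at $x^k$, we see that the tails $t_k=\sum_{j\ge k}E(x^j)$ satisfy $t_k\le C_3(t_k-t_{k+1})$. They therefore decay geometrically, and by (2.4) so does $\|x^k-x^*\|_A$. □

## 4. Sharpness of the convergence conditions

Let $n\ge2$, let $\mathbf 1$ be the vector of ones, and let $J=\mathbf 1\mathbf 1^T$. We consider

$$A=\lambda(I+cJ),\qquad b=-(A+I)\mathbf 1,\qquad \lambda>1,\quad c>0. \tag{4.1}$$

These matrices, and the geometric eigenvectors of $R$, appear in the analysis of cyclic coordinate descent by Sun and Ye [18]. Here $\lambda_{\min}(A)=\lambda$, $x^*=-\mathbf 1$, and $R$ does not depend on $\lambda$. Near $x^*$, Algorithm 2.1 with $l_k\equiv l$ reads

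$$x^{k+1}-x^*=T(x^k-x^*),\qquad T=R^l-(I-R^l)A^{-1}.$$

**Lemma 4.1.** *Fix $n,l,c$. For all but finitely many $\lambda>1$, the inequality $\rho(T)>1$ implies that Algorithm 2.1 with $l_k\equiv l$ fails to converge on (4.1) for almost every $x^0$. For every $\lambda>1$, the inequality $\rho(T)>1$ implies $\Lambda(n,l)\ge\lambda$.*

*Proof.* On each orthant the map $x^k\mapsto x^{k+1}$ is affine. Its matrix is $R^l+\eta(I-R^l)(I+cJ)^{-1}\Sigma$, where $\Sigma$ is a diagonal sign matrix. The determinant of this matrix is a polynomial in $\eta$ with nonzero leading coefficient. Outside finitely many values of $\lambda$, all these matrices are therefore nonsingular, and preimages of null sets are null.

Since $I-R^l$ is nonsingular, a convergent orbit tends to $x^*$. Its error then eventually lies in the stable subspace of $T$, which is a proper subspace. This proves the first claim. The second follows because $\rho(T)$ is continuous in $\lambda$. □

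For $\mu\in\mathbb C$ put $z(\mu)=(1+\eta)\mu-\eta$. Expanding the square gives

$$|z(\mu)|^2-1=(1+\eta)\big(\eta|1-\mu|^2-1+|\mu|^2\big).$$

Thus, for $|\mu|<1$,

$$|z(\mu)|>1\iff\lambda<\Gamma(\mu):=\frac{|1-\mu|^2}{1-|\mu|^2}. \tag{4.2}$$

**Theorem 4.2.** *Let $n\ge3$ and $1<\lambda<\pi\gamma\cot(\pi/n)$. Put $\tau=\theta_*/\sin(2\pi/n)$ and $l=\lceil\tau c\rceil$. Then $\rho(T)>1$ for all sufficiently large $c$.*

*Proof.* Let $q$ be a root of

$$(1+c)q^{n-1}+c(q^{n-2}+\dots+1)=0,$$

and let $v(q)=(q,q^2,\dots,q^n)^T$. The $i$th entry of $(q^nM-U)v(q)$ is $\lambda q^{i+1}$ times the left side of this equation. Hence $Rv(q)=q^nv(q)$.

As $c\to\infty$, the $n-1$ roots $q$ tend to the $n$th roots of unity $\omega\ne1$. Multiplying the equation by $q-1$ gives

$$c(q^n-1)=-q^{n-1}(q-1)\to\bar\omega-1,$$

and so $q^{nl}\to\exp(\tau(\bar\omega-1))$.

The first coordinate vector lies in the kernel of $R$. Together with the vectors $v(\omega)$, which span $\mathbf 1^\perp$, it forms a basis. Therefore $R^l$ converges. Also $A^{-1}\to\eta(I-J/n)$. It follows that $T$ converges to a matrix with the eigenvalue $z(\mu)$, where

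$$\mu=\exp\big(\tau(e^{2\pi\mathrm i/n}-1)\big)=e^{-\kappa+\mathrm i\theta_*},\qquad \kappa=\theta_*\tan(\pi/n).$$

Now

$$\Gamma(\mu)=\frac{1-\cos\theta_*}{2}\coth\frac\kappa2+\frac{1+\cos\theta_*}{2}\tanh\frac\kappa2\ge\frac{1-\cos\theta_*}{\kappa}=\pi\gamma\cot\frac\pi n,$$

and the claim follows from (4.2). □

To treat a prescribed $l$, we need an exact equation for the eigenvalues of $T$. Put

$$p(\nu)=1+c(1-1/\nu),\qquad \chi(\nu)=\nu\,p(\nu)^n .$$

**Lemma 4.3.** *Let $\mu\ne0,1$, and suppose that $\chi(\nu)\ne1$ whenever $\nu^l=\mu$. If*

$$\lambda z(\mu)=\frac{1-\mu}{l}\sum_{\nu^l=\mu}\frac1{\chi(\nu)-1}, \tag{4.3}$$

*then $z(\mu)$ is an eigenvalue of $T$.*

*Proof.* Let $A_1=I+cJ$ and, for $\nu^l=\mu$, let $B_\nu=\eta(\nu M-U)=\eta M(\nu I-R)$. This matrix has $\nu(1+c)$ on the diagonal, $\nu c$ below it and $c$ above it. Subtracting consecutive rows shows that $B_\nu y$ is a multiple of $\mathbf 1$ exactly when $y_i=p(\nu)y_{i+1}$ for all $i<n$. For $y_i=p(\nu)^{n-i}$ we find

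$$c\mathbf 1^Ty=\nu\frac{p(\nu)^n-1}{\nu-1},\qquad B_\nu y=\nu\frac{\chi(\nu)-1}{\nu-1}\mathbf 1 .$$

Hence $B_\nu$ is nonsingular, so is $\mu I-R^l$, and

$$c\mathbf 1^TB_\nu^{-1}\mathbf 1=\frac1\nu+\frac{1-\nu}{\nu(\chi(\nu)-1)}. \tag{4.4}$$

Comparing residues and the values at $r=1$ gives

$$\frac{1-r^l}{\mu-r^l}=\sum_{\nu^l=\mu}a_\nu\frac{1-r}{\nu-r},\qquad a_\nu=\frac{(1-\mu)\nu}{l\mu(1-\nu)} .$$

At $r=0$ this says $\sum a_\nu/\nu=1/\mu$. Now substitute $r=R$ and note that $(\nu I-R)^{-1}(I-R)A_1^{-1}=B_\nu^{-1}$. By (4.4) and (4.3),

$$c\mathbf 1^T(\mu I-R^l)^{-1}(I-R^l)A_1^{-1}\mathbf 1=\frac{1+\lambda z(\mu)}{\mu}=1+\lambda. \tag{4.5}$$

Since $A_1^{-1}=I-cA_1^{-1}J$,

$$z(\mu)I-T=(1+\eta)(\mu I-R^l)-\eta c(I-R^l)A_1^{-1}\mathbf 1\mathbf 1^T .$$

By the determinant formula for a rank-one update, (4.5) means that this matrix is singular. □

**Theorem 4.4.** *For the problem (4.1) the following statements hold.*

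*(a) Fix $l$, $c$ and $\lambda$ with $1<\lambda<l/(1+c)$. Then $\rho(T)>1$ for all sufficiently large $n$.*

*(b) Let $c=\pi l/n$ and $\lambda=\min\{n,l\}/6$. Then $\rho(T)>1$ whenever $\min\{n,l\}$ exceeds an absolute constant.*

*Proof.* Limits are taken as $n\to\infty$ in (a), and as $\min\{n,l\}\to\infty$ in (b). Put

$$t=\frac{2\pi}{cn},\qquad \varepsilon=(1+c)t=t+\frac{2\pi}n .$$

In both cases $\varepsilon\to0$, and in (b) we have $t=2/l$. For complex $\sigma$ with $|\sigma|\le1$, define

$$\zeta=\mathrm it+\varepsilon t\sigma,\qquad \mu=e^{l\zeta},\qquad \nu_s=e^{\zeta+2\pi\mathrm is/l}\quad(-l/2<s\le l/2).$$

The $\nu_s$ are the $l$th roots of $\mu$. All estimates below are uniform in $\sigma$.

*Step 1. The root $\nu_0$.* Taylor's formula gives

$$\log p(\nu_0)=c\zeta-\tfrac12c(1+c)\zeta^2+O(ct\varepsilon^2).$$

Multiplying by $n=2\pi/(ct)$, adding $\zeta$ and exponentiating, we get

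$$\chi(\nu_0)-1=\mathrm it+\pi\varepsilon(1+2\sigma)+O(\varepsilon^2). \tag{4.6}$$

*Step 2. The other roots.* Define

$$H=\frac{1-\mu}{l}\sum_{s\ne0}\frac1{\chi(\nu_s)-1},\qquad G=\frac{1-\mu}{l\varepsilon\,(\lambda z(\mu)-H)} .$$

In case (a), $|p(\nu)|>1$ for $|\nu|=1$, $\nu\ne1$. Hence $\chi(\nu_s)\to\infty$ for $s\ne0$, and $H\to0$. Since $z(\mu)\to1$, we obtain $G\to-\mathrm i/(\lambda(1+c))$.

In case (b), write $\nu_s=re^{\mathrm i\phi_s}$ and $X_s=l^2\sin^2(\phi_s/2)$. Then $|\log r|\le\varepsilon t$, and eventually, for all $s\ne0$,

$$X_s^{1/2}\ge l\sin(\pi|s|/l)-1-\varepsilon\ge\max\{2,|s|\}.$$

Using $4c(1+c)/l^2=c\varepsilon t=2\pi\varepsilon/n$ and $X_s\ge4$, we eventually have

$$\begin{aligned}
|p(\nu_s)|^2&=\Big(1+c-\frac cr\Big)^2+\frac{4c(1+c)}r\sin^2\frac{\phi_s}2\\
&\ge1+\frac{2\pi\varepsilon}n\Big(\frac{X_s}r-2-o(1)\Big)\ge1+\frac{2\pi\varepsilon}{3n}X_s .
\end{aligned}$$

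Bernoulli's inequality and $\pi/3>1$ then give

$$|\chi(\nu_s)|\ge(1-\varepsilon t)\Big(1+\frac\pi3\varepsilon X_s\Big)\ge1+\varepsilon s^2 .$$

As $l\varepsilon\ge2$, it follows that $H=O(1)$. Since $z(\mu)\to e^{2\mathrm i}$ and $\lambda\to\infty$, we obtain $G\to0$.

*Step 3. An unstable eigenvalue.* In both cases $G$ is eventually analytic and nonzero on $|\sigma|\le1$, and $G\to-\mathrm ih$ for a constant $h\in[0,1]$. By (4.6), the equation $\chi(\nu_0)-1=\varepsilon G$ has the form

$$\pi(1+2\sigma)+\mathrm i(t/\varepsilon+h)+o(1)=0,\qquad 0<t/\varepsilon+h\le2 .$$

The zero of the linear part has real part $-1/2$ and modulus less than $0.6$. By Rouché's theorem, the equation has a solution in the unit disc with $\operatorname{Re}\sigma=-1/2+o(1)$.

At this solution $\chi(\nu_0)\ne1$ and (4.3) holds, so $z(\mu)$ is an eigenvalue of $T$. Furthermore, $|\mu|<1$ and

$$\Gamma(\mu)=(1+o(1))\frac{2(1-\cos lt)}{lt\varepsilon}.$$

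In case (a) this tends to $l/(1+c)>\lambda$. In case (b),

$$\frac{2(1-\cos lt)}{lt\varepsilon}=\frac{1-\cos2}{2/l+2\pi/n}>0.17\min\{n,l\}=1.02\,\lambda .$$

Now apply (4.2). □

We can now assemble the results announced in the introduction.

**Theorem 4.5.** *The threshold $\Lambda(n,l)$ for SPD matrices of order $n$ and $l_k\equiv l$ has the following properties.*

*(i) There is an absolute constant $c_0>0$ such that $c_0\min\{n,l\}\le\Lambda(n,l)\le\min\{n,l\}$ for all $n,l$.*

*(ii) For each $l$, $\lim_{n\to\infty}\Lambda(n,l)=l$.*

*(iii) For each $n$, $\gamma n-1\le\sup_l\Lambda(n,l)\le\gamma n+9$.*

*Proof.* The upper bounds are Theorems 3.2 and 3.4. For the lower bounds we use Lemma 4.1 and the trivial bound $\Lambda\ge1$. Theorem 4.4(b) gives (i). Theorem 4.4(a), with $c$ arbitrarily small, gives (ii). For $n\ge3$, Theorem 4.2 gives

$$\sup_l\Lambda(n,l)\ge\pi\gamma\cot\frac\pi n\ge\gamma n-\frac{\pi^2\gamma}{2n}\ge\gamma n-1 .$$

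For $n\le2$ the lower bound in (iii) is trivial. □

**Remark 4.6.** For any SPD matrix with $\lambda>1$, the method converges with one sweep by Theorem 3.2. It also converges for all sufficiently large $l$, because

$$\|x^{k+1}-x^*\|_A\le\big(\eta+(1+\eta)\|R\|_A^l\big)\|x^k-x^*\|_A .$$

Failure thus occurs only for intermediate numbers of sweeps.

## 5. Examples

The numbers below are evaluations of the formulas in Sections 3 and 4, not computer experiments. We take $c$ rational and $\lambda$ transcendental. Then $\lambda$ is not exceptional in Lemma 4.1, because the polynomials in its proof have rational coefficients.

**Example 5.1.** Let $A=\frac\pi2(I+\frac14J)$ and $b=-(A+I)\mathbf 1$, so that $\|A^{-1}\|_2\approx0.64$. The exact Picard iteration converges from every $x^0$, and so does the Picard-GS method with one sweep. However, $\pi/2<2/(1+\frac14)$. By Theorem 4.4(a) and Lemma 4.1, for all large $n$ the method with two sweeps fails to converge for almost every $x^0$.

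**Example 5.2.** Let $n=100$, $A=3\pi(I+cJ)$ and $b=-(A+I)\mathbf 1$, where $c$ is a positive integer. Then $\|A^{-1}\|_2\approx0.106$, and by Theorem 3.2 every choice of $l_k\le9$ gives convergence.

Now take $l=37c$. The limit computed in the proof of Theorem 4.2, with $\tau=37$, gives $\mu\approx0.9296\,e^{2.3232\mathrm i}$ and $|z(\mu)|\approx1.10$. For large $c$ the method therefore fails to converge for almost every $x^0$. In this dimension, Theorems 3.4 and 4.2 give $23<\sup_l\Lambda(100,l)<33$.

## 6. Conclusion

For SPD matrices, the Picard-GS method needs no assumption on the inner iteration matrix once $\lambda_{\min}(A)$ exceeds a threshold of order $\min\{n,l\}$. We found the exact limit $l$ of this threshold for fixed $l$ and large $n$. We also found its supremum $\gamma n+O(1)$ over all constant numbers of sweeps.

For arbitrary variable sequences $l_k$, our results place the threshold between $\gamma n-1$ and $n$. We have not determined whether $\gamma$ is still the right leading constant in that case.
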